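# QV-Learning for Control: Sharp Convergence Guarantees under GLIE Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

QV-learning trains action values and state values on a common temporal-difference target, built from the state values alone. It dates from 2005, but whether it finds an optimal policy under exploration that is greedy in the limit (GLIE) has remained open. We show that in general it does not, and we identify what is needed. Let $\beta$ be the ratio of the action-value stepsize to the state-value stepsize, and let $m\ge2$ be the number of actions. Under the GLIE and Robbins–Monro conditions, QV-learning converges in every discounted Markov decision process (MDP) if and only if $\beta\ge m$. For fixed $\beta$, it converges for every number of actions if and only if the discount factor is at most $1/2$. For the usual choice $\beta=1$, we give a four-state MDP in which a GLIE policy keeps the algorithm far from optimal forever, from zero initialization and with standard decreasing stepsizes. With those stepsizes, uniform $\epsilon$-greedy exploration does guarantee convergence whenever every policy visits every state.

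## 1 Introduction

Temporal-difference methods for control estimate the return of each action and gradually favor the actions with the largest estimates. The two classical tabular methods are well understood. Q-learning converges whenever every state-action pair is updated enough (Watkins and Dayan, 1992; Tsitsiklis, 1994). Sarsa converges when the behavior policy is *greedy in the limit with infinite exploration*, or GLIE (Singh et al., 2000).

QV-learning (Wiering, 2005) replaces the next action value in the Sarsa target by a separately learned state value. This value is updated whichever action is played, so it pools experience across actions. The method has performed well in tabular and deep reinforcement learning (Wiering and van Hasselt, 2009; Sabatelli et al., 2020).

Its theory is much thinner. Daley et al. (2025) found no earlier convergence proof, and showed that the expected update is a contraction when the policy is fixed. They suggested GLIE as the hypothesis for control and left that case as an open problem. The difficulty is that one table selects the actions while the other supplies the targets, and the two can disagree even under greedy play.

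*Does QV-learning converge to an optimal policy under GLIE exploration?*

**Contributions.** We answer this question negatively and give conditions that restore convergence.

1. We prove almost-sure convergence under every GLIE policy when $\gamma(2-\beta/m)<1$, where $\gamma$ is the discount factor. This includes all $\beta\ge m$ and all $\gamma\le1/2$.
2. We show that both thresholds, $\beta=m$ and $\gamma=1/2$, are exact.
3. For $\beta=1$, we show that GLIE is insufficient even with zero initialization and stepsizes such as $1/t$.
4. For $\beta=1$ and such stepsizes, we prove convergence at every discount under $\epsilon$-greedy exploration, provided that every policy visits every state.

**Related work.** The closest result is the fixed-policy contraction of Daley et al. (2025). Lee (2026) and Saha et al. (2026) study additive models $Q=V+A$, where a single function supplies both actions and targets. Saha et al. recover a contraction by weighting the action-specific update more heavily than the shared one, and they isolate a tracking error with its own recursion. We use both devices, although neither yields a one-step contraction here.

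Williams and Baird (1993) showed that asynchronous policy iteration can cycle. Scheduling updates around a ring is their idea, and the discount $1/2$ also appears in their work. Their scheduler can postpone policy improvement, whereas our policy responds to the current action values at every step. Update frequencies also matter for Monte Carlo control (Tsitsiklis, 2002; Oliviers and Vinnicombe, 2026). Our compactness arguments follow the ODE method (Benaïm et al., 2005; Borkar, 2008).

## 2 Problem Setup

**Discounted MDP and sampling model.** The MDP has finitely many states, at most $m$ actions per state, bounded rewards with means $r(s,a)$, and discount $\gamma\in[0,1)$. A transition may end the episode. The terminal state has value zero, and the next episode starts from a fixed distribution. Define the **backup**

$$(BV)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s').$$

The optimal values satisfy $Q^\star=BV^\star$ and $V^\star(s)=\max_aQ^\star(s,a)$. The value of a policy $\pi$ is $V^\pi$.

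Let $\mathcal H_t$ be the history up to and including $s_t$. The action distribution $\pi_t$ and the stepsize $\alpha_t\in[0,\min\{1,1/\beta\}]$ are $\mathcal H_t$-measurable. The usual algorithm has $\beta=1$.

> **Algorithm 1: QV-learning.** Choose $Q_0$, $V_0$ and $\beta>0$. For $t=0,1,\dots$:
>
> 1. Play $a_t\sim\pi_t$. Observe the reward $R_t$ and successor $s_t'$.
> 2. Set $Y_t=R_t+\gamma V_t(s_t')$.
> 3. Set $Q_{t+1}(s_t,a_t)=Q_t(s_t,a_t)+\beta\alpha_t\,(Y_t-Q_t(s_t,a_t))$.
> 4. Set $V_{t+1}(s_t)=V_t(s_t)+\alpha_t\,(Y_t-V_t(s_t))$. Leave all other entries unchanged.

Write $M_t(s)=\max_aQ_t(s,a)$, and call an action **greedy** if it attains this maximum. An $\epsilon_t$-greedy policy plays a uniformly random action with probability $\epsilon_t$ and a greedy action otherwise.

**Assumption 1 (GLIE and Robbins–Monro conditions).** Almost surely, $\Pr(a_t\text{ is not greedy}\mid\mathcal H_t)\to0$, $\sum_t\alpha_t^2<\infty$, and $\sum_t\alpha_t\mathbf 1\{s_t=s,a_t=a\}=\infty$ for every $(s,a)$.

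**Assumption 2 (Regular sampling).** The stepsizes are deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Under every deterministic stationary policy, the state chain, including restarts, is irreducible.

**The gap between the tables.** If $V_t=M_t$, the action values follow Q-learning. We therefore track

$$G_t(s)=M_t(s)-V_t(s),\qquad N_t(s)=\sum_aQ_t(s,a)-M_t(s).$$

For $\beta=1$, subtracting the two updates cancels the target. At $s=s_t$,

$$G_{t+1}(s)=(1-\alpha_t)G_t(s)-\big(N_{t+1}(s)-N_t(s)\big)+\alpha_t\big(M_t(s)-Q_t(s,a_t)\big).\tag{1}$$

GLIE controls the last term but not the middle one. When several tied action values fall together, $N_t$ decreases and $V_t$ drops below $M_t$.

## 3 Main Results

Sections 3.1 and 3.2 determine what Assumption 1 alone guarantees. Sections 3.3 and 3.4 treat equal stepsizes under regular sampling.

### 3.1 Asymptotic Guarantees

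**Theorem 3.1 (Almost-sure convergence under GLIE).** Under Assumption 1, if $\gamma(2-\beta/m)<1$, then $Q_t\to Q^\star$ and $V_t\to V^\star$ almost surely.

**Proof sketch.** Appendix B contains the proof. Let $L$ be the largest asymptotic deficit of $V_t$. Then $M_t$ has deficit at most $\gamma L$. We subtract from $V_t(s)$ a multiple of the total distance that the action values at $s$ can still fall. The resulting potential shows that $V_t$ loses at most a further $(1-\beta/m)_+\gamma L$, which forces $L=0$.

*Implications of Theorem 3.1.* Every greedy policy is eventually optimal. To our knowledge, this is the first control guarantee for QV-learning. The proof uses greediness only through $\mathbb E[M_t(s_t)-Q_t(s_t,a_t)\mid\mathcal H_t]\to0$, so it also covers Boltzmann exploration with vanishing temperature.

### 3.2 Sharpness of the Thresholds

**Theorem 3.2 (Cycling beyond the thresholds).** Suppose that either

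- (a) $m\ge2$, $\beta<m$, and $\gamma$ is sufficiently close to 1; or
- (b) $\gamma>1/2$, and $m$ is sufficiently large given $\beta$ and $\gamma$.

There are a deterministic three-state MDP with $m$ actions and initial tables with the following property. Take any $\delta>0$ and nonincreasing sequences $\bar\alpha_t,\epsilon_t\to0$ with $\sum\bar\alpha_t^2<\infty$ and $\sum\bar\alpha_t\epsilon_t=\infty$. For some adapted stepsizes $\alpha_t\in\{0,\bar\alpha_t\}$, $\epsilon_t$-greedy QV-learning satisfies Assumption 1. Yet, with probability at least $1-\delta$, $V_t$ does not converge and a suboptimal action is greedy infinitely often.

**Proof sketch.** Appendix C contains the proof. After a sudden drop in their targets, $m$ nearly equal actions take turns being greedy. Each falls at rate about $\beta/m$, while the state value moves at rate 1. If $\beta<m$, the state value approaches the average of their targets, which is below the best target. We pass this amplified deficit around a ring.

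*Implications of Theorem 3.2.* For fixed $m\ge2$, Assumption 1 guarantees convergence at all discounts **if and only if $\beta\ge m$**. For fixed $\beta$, it guarantees convergence for all action counts **if and only if $\gamma\le1/2$**. The usual algorithm can fail with two actions.

### 3.3 Failure with Standard Stepsizes

The preceding example switches stepsizes on and off. The next one places no such demand on them.

**Theorem 3.3 (GLIE is insufficient under regular sampling).** Let $\beta=1$, $Q_0=0$ and $V_0=0$. There is a four-state MDP with $\gamma=0.95$, irreducible under every policy, with the following property. For all stepsizes as in Assumption 2 and every $\delta>0$, some behavior policy satisfies Assumption 1 and yields, with probability at least $1-\delta$,

$$V_t(s)\le V^\star(s)-2\qquad\text{for all }s\text{ and }t.$$

On this event, at every time some state has a greedy action with $Q^\star(s,a)=V^\star(s)-5$.

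**Proof sketch.** Appendix E contains the proof. Poor actions whose outdated estimates lie just below the greedy one make a state unstable: arbitrarily little exploration starts a large temporary fall in its value. We couple two copies of this mechanism. A fall in one copy removes an optimal action from the greedy policy and leaves the other copy unstable.

*Implications of Theorem 3.3.* Decreasing stepsizes and uniformly frequent visits to all states do not suffice to extend the GLIE theorem for Sarsa to QV-learning.

### 3.4 Convergence under Uniform Exploration

**Theorem 3.4 (Almost-sure convergence with equal stepsizes).** Let $\beta=1$ and let Assumption 2 hold. Use an $\epsilon_t$-greedy policy with deterministic $\epsilon_t\downarrow0$, $\sum_t\alpha_t\epsilon_t=\infty$, and arbitrary tie-breaking. For every $\gamma<1$ and all initial tables, $Q_t\to Q^\star$ and $V_t\to V^\star$ almost surely.

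**Proof sketch.** Appendix F contains the proof. Only exploration can increase $N_t$, so large gaps are rare on the timescale of exploration. Between them, $V_t$ stays near the values of deterministic policies. During each such period, uniform exploration moves inferior actions strictly away from the greedy level. This makes the best recurring policy value stable, and it must then be $V^\star$.

*Implications of Theorem 3.4.* The stepsize hypothesis cannot be weakened to Assumption 1, by Theorem 3.2. Uniform exploration cannot be weakened to GLIE, by Theorem 3.3.

## 4 Discussion and Future Work

**Key take-aways.** A state value receives every update at its state, while tied actions divide those updates among themselves. Multiplying the action-value stepsize by the number of actions compensates for this, and no smaller factor always does. With equal stepsizes, the manner of exploration matters.

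**Future work.** We have not determined the exact critical discount for each fixed $\beta<m$. We also do not know whether Theorem 3.4 extends to all communicating MDPs. Finite-time rates and eligibility traces are not treated here.

## References

- Benaïm, M., Hofbauer, J., and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*.
- Borkar, V. S. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint*.
- Daley, B., Nagarajan, P., White, M., and Machado, M. C. (2025). An analysis of action-value temporal-difference methods that learn state values. arXiv:2507.09523.
- Lee, D. (2026). Spectral analysis of dueling Q-learning. arXiv:2607.08340.
- Oliviers, O., and Vinnicombe, G. (2026). Exploring starts are not enough: Counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247.
- Sabatelli, M., Louppe, G., Geurts, P., and Wiering, M. (2020). The deep quality-value family of deep reinforcement learning algorithms. *IJCNN*.
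- Saha, K., Masoudi, H., Sheng, X., Baumann, D., Pajarinen, J., and Mustafin, A. (2026). V-Share: Provable convergence guarantees for advantage-based algorithms. arXiv:2610.21448.
- Singh, S., Jaakkola, T., Littman, M., and Szepesvári, C. (2000). Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*.
- Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*.
- Tsitsiklis, J. N. (2002). On the convergence of optimistic policy iteration. *JMLR*.
- Watkins, C., and Dayan, P. (1992). Q-learning. *Machine Learning*.
- Wiering, M. (2005). QV($\lambda$)-learning: A new on-policy reinforcement learning algorithm. *EWRL*.
- Wiering, M., and van Hasselt, H. (2009). The QV family compared to other reinforcement learning algorithms. *ADPRL*.
- Williams, R. J., and Baird, L. C. (1993). Analysis of some incremental variants of policy iteration. Technical report, Northeastern University.

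# Appendix

**Overview of the Appendix.** Appendix A collects stochastic-approximation tools. Appendices B and C prove Theorems 3.1 and 3.2. Appendix D studies nearly greedy play with equal stepsizes. Appendices E and F use it to prove Theorems 3.3 and 3.4.

## A Preliminaries

Updates are convex combinations and $\gamma<1$, so the tables are bounded by a deterministic constant. We write $C$ for constants depending on the MDP, $\beta$ and the initial tables. The **clock** of a state or pair over an interval $I$ is the sum of $\alpha_t$ over its visits in $I$. Set $|I|=\sum_{t\in I}\alpha_t$.

**Noise.** Each proof involves finitely many martingales $\sum_t\alpha_t\xi_t$ with bounded $\xi_t$. Let $\nu_k$ be $\sup_{t\ge k}\alpha_t$ plus the largest of their tails $\sup_l|\sum_{t=k}^l\alpha_t\xi_t|$. Martingale convergence gives $\nu_k\to0$ almost surely. If $\alpha_t$ is bounded by a deterministic square-summable sequence, Doob's inequality also gives $\nu_k\to0$ in conditional probability, uniformly over histories and policies. Noise errors on intervals starting after $k$ are $O(\nu_k)$, whatever their length.

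**Lemma A.1 (Averaging).** Suppose $x_{t+1}=(1-b_t)x_t+b_t(y_t+\xi_t)$ with $b_t\in[0,1]$. For $k\le l$, put $\theta=\prod_{k\le t<l}(1-b_t)$. Then

$$|x_l-\theta x_k-(1-\theta)\bar y|\le2\sup_j\Big|\sum_{t=k}^jb_t\xi_t\Big|,$$

where $\bar y$ is a convex combination of the $y_t$ with $k\le t<l$ and $b_t>0$.

*Proof.* Unroll the recursion. The coefficients of $b_t\xi_t$ are nondecreasing in $t$ and lie in $[0,1]$. Sum by parts. ∎

We apply this with $y_t$ equal to the **mean target**. This is $(BV_t)(s,a)$ for an action value and $\sum_a\pi_t(a)(BV_t)(s,a)$ for a state value.

**Lemma A.2 (Upper bound).** Under Assumption 1, almost surely $\limsup V_t\le V^\star$ and $\limsup Q_t\le Q^\star$. Moreover, $V_t\to V^\star$ implies $Q_t\to Q^\star$.

*Proof.* Let $d=\max_s\limsup_t(V_t(s)-V^\star(s))_+$. Then $\limsup BV_t\le Q^\star+\gamma d$. Lemma A.1 gives $d\le\gamma d$, so $d=0$. Applying it to the action values gives the other claims. ∎

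**Lemma A.3 (Limiting ODE).** Take a sequence of intervals, possibly from different runs, along which $\nu\to0$. Interpolate the tables and the pair clocks $\tau_{sa}$ in the time $u=\sum\alpha_t$. A subsequence converges locally uniformly, and its limit satisfies, almost everywhere,

$$\dot Q(s,a)=\beta\dot\tau_{sa}\big((BV)(s,a)-Q(s,a)\big),\qquad \dot V(s)=\sum_a\dot\tau_{sa}\big((BV)(s,a)-V(s)\big).$$

If the clock of non-greedy plays of $(s,a)$ vanishes, then $\dot\tau_{sa}=0$ wherever $Q(s,a)<M(s)$. If also $M(s)$ is nonincreasing, then

$$Q(s,a)(u)=\min\{Q(s,a)(0),\,M(s)(u)\}.\tag{2}$$

The same holds for one state in its own clock, if the other state values in its targets converge uniformly to constants.

*Proof.* The interpolations are uniformly Lipschitz, so Arzelà–Ascoli applies. The noise vanishes, and the remaining sums converge to integrals against the limiting clocks. A strict inequality $Q(s,a)<M(s)$ persists nearby in the approximating runs, so the entry is frozen there. Once such an entry meets a nonincreasing maximum, it therefore cannot fall below it. This proves (2). ∎

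## B Convergence under GLIE

*Proof of Theorem 3.1.* Put $\lambda=\min\{1,\beta/m\}$, so that $\gamma(2-\lambda)<1$. Let

$$L=\max_s\limsup_t\,(V^\star(s)-V_t(s))_+.$$

Then $BV_t\ge Q^\star-\gamma L-o(1)$. Lemmas A.1 and A.2 give

$$\liminf_t M_t\ge V^\star-\gamma L,\qquad BV_t-Q_t\ge-\gamma L-o(1).\tag{3}$$

**Step 1: a potential.** Fix a state $s$, which we omit from the notation, and $\eta>0$. Set $c=V^\star-\gamma L-3\eta$. Eventually $M_t\ge c+2\eta$. Let $h(0)=0$ and $h'(x)=\min\{1,x_+/\eta\}$, so that $0\le h(x)\le x_+$. Define

$$\Psi_t=V_t-c-\frac\lambda\beta\sum_ah\big(Q_t(a)-c\big).$$

For large $t$ the sum is at most $m(M_t-c)$. Since $\lambda m\le\beta$,

$$M_t-V_t\ge-\Psi_t.\tag{4}$$

**Step 2: its drift.** At a visit to $s$, write $q_t=Q_t(a_t)$. Since $h'$ is Lipschitz,

$$\Psi_{t+1}-\Psi_t\ge\alpha_t\big[Y_t-V_t-\lambda h'(q_t-c)(Y_t-q_t)\big]-C_\eta\alpha_t^2.$$

For large $t$ we have $h'(q_t-c)=1$ unless $M_t-q_t>\eta$. Replacing this derivative by 1 thus changes the bracket by at most $C_\eta(M_t-q_t)$. The bracket then equals $(1-\lambda)(Y_t-q_t)+q_t-V_t$. By (4),

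$$\Psi_{t+1}\ge(1-\alpha_t)\Psi_t+\alpha_t\big[(1-\lambda)(Y_t-q_t)-C_\eta(M_t-q_t)-C_\eta\alpha_t\big].$$

**Step 3: conclusion.** This inequality is pathwise, and the martingale parts of $Y_t-q_t$ and $M_t-q_t$ do not involve the random number $c$. The first has conditional mean at least $-\gamma L-o(1)$ by (3). The second has conditional mean tending to zero. Comparison with Lemma A.1 yields

$$\liminf_t\Psi_t\ge-(1-\lambda)\gamma L.$$

Since $V_t\ge c+\Psi_t$ and $s$ was arbitrary, $L\le\gamma(2-\lambda)L+3\eta$. Letting $\eta\downarrow0$ gives $L=0$. Lemma A.2 completes the proof. ∎

## C Sharpness of the Thresholds

*Proof of Theorem 3.2.* The states are the integers modulo 3, and every action moves from $i$ to $i+1$. Action 0 has reward zero. The other $m-1$ actions have reward $-g$, where $g\in(0,1)$. Thus $V^\star=0$, and $Q^\star$ equals the reward.

**Step 1: one state amplifies a deficit.** Start state $i$ at its optimal entries, hold $V(i+1)=-1/\gamma$, and consider the greedy limiting ODE in the clock of $i$. The targets are $-1$ and $-1-g$, so all entries $Q(i,a)$ are nonincreasing and (2) applies.

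Only action 0 is played until $u_1=-\beta^{-1}\log(1-g)$. Afterwards all actions are tied. Put $x=M(i)+1$. Their clocks satisfy $e^{-\beta\tau_0}=x$ and $e^{-\beta\tau_a}=x+g$ for $a\ne0$. Hence

$$x(x+g)^{m-1}=e^{-\beta u},\qquad f(u):=\sum_{a\ne0}\dot\tau_a=\frac{(m-1)x}{mx+g}.$$

The state value solves $\dot V=-1-gf-V$, with $f=0$ before $u_1$. Since $f$ decreases after $u_1$, for every $U>u_1$,

$$-V(U)\ge\Gamma:=1-e^{-U}+g f(U)\big(1-e^{-(U-u_1)}\big).$$

We can arrange $\gamma\Gamma>1$ in both cases.

- In case (a), take $g$ small and choose $U$ with $x(U)=g$. Then $f(U)\ge1/3$. As $g\downarrow0$, we have $U-u_1\to\infty$ and $e^{-U}=(2^{m-1}g^m)^{1/\beta}=o(g)$. So $\Gamma>1$ for some $g$, independently of $\gamma$.
- In case (b), fix $g$ with $\gamma(1+g)>1$ and choose $U$ with $x(U)=(1-g)/2$. As $m\to\infty$, we have $U\to\infty$ and $f(U)\to1$. So $\Gamma\to1+g$.

Call a state *accurate* if all its entries are within $\rho$ of optimal, and *low* if its state value is within $\rho$ of $-1/\gamma$. By Lemma A.3, the following holds for small $\rho$. Suppose $i$ is accurate, $i+1$ is low, and only $i$ is updated. If $\nu$ and the clock of non-greedy plays are at most $\rho$, then $V(i)$ reaches $-1/\gamma$ within clock $U$.

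**Step 2: the schedule.** Initialize all entries optimally, except $V_0(0)=-1/\gamma$. Use zero stepsizes until a late time $t_0$. To *activate* a state is to use $\bar\alpha_t$ at its visits and zero elsewhere. With $i+1$ low and the other states accurate, repeat two phases.

1. Activate $i$ until $V(i)\le-1/\gamma$. For large $t_0$, this leaves $i$ low.
2. Activate $i+1$ until it is accurate and each of its actions has gained clock at least 1.

The second phase ends almost surely. Otherwise every action there would have infinite clock. Its targets are constant and within $\gamma\rho$ of optimal, because $i+2$ is accurate. The action values would converge to these targets, action 0 would become the only greedy action, and the state value would converge to its target.

After both phases, the same configuration holds with $i$ replaced by $i-1$. If a first phase ever exceeds clock $U$, use $\alpha_t=\bar\alpha_t$ forever. Assumption 1 holds in either case.

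**Step 3: success probability.** In every first phase, non-greedy plays have clock at most $\epsilon_{t_0}(U+1)+2\nu_{t_0}$. For large $t_0$, this is at most $\rho$ with probability at least $1-\delta$, and then all phases succeed. Each state is low and accurate infinitely often.

Finally, action 0 has target at least $-1-\rho$ during a first phase. For small $\rho$, this action and the non-greedy plays cannot bring $V(i)$ to $-1/\gamma$. A suboptimal action is therefore greedy in every such phase. ∎

## D Nearly Greedy Play with Equal Stepsizes

From now on, $\beta=1$ and Assumption 2 holds.

**Lemma D.1 (State visits).** There is $p>0$ such that, for deterministic nonincreasing weights $0\le w_t\le\alpha_t$, every state $s$, and every $I=[k,l)$,

$$\sum_{t\in I}w_t\mathbf 1\{s_t=s\}\ge p\sum_{t\in I}w_t-O(\nu_k).$$

*Proof.* Let $H(x)$ be the largest expected time to reach $s$ from $x$, over all policies. It is finite because every deterministic stationary policy reaches $s$. Its Bellman equation gives

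$$\mathbb E[H(s_{t+1})\mid\mathcal H_t]\le H(s_t)-1+(1+\max H)\mathbf 1\{s_t=s\}.$$

Multiply by $w_t$ and sum. The martingale part is $O(\nu_k)$, and summation by parts bounds the differences of $H$ by $O(w_k)$. ∎

Let $E(I)$ be the clock of all non-greedy plays in $I$, and define

$$D(I)=E(I)+\sum_{t\in I}|N_{t+1}(s_t)-N_t(s_t)|.$$

**Lemma D.2 (Gap bound).** For $I=[k,l)$ with $\nu_k\le1$,

$$D(I)\le C(1+E(I)),\qquad \|G_l\|_\infty\le Ce^{-p|I|}+CD(I).$$

*Proof.* We have $N(s)=\min_a\sum_{b\ne a}Q(s,b)$. A greedy action attains this minimum, and updating it leaves its own sum unchanged. So greedy plays cannot increase $N$. Other plays increase it by at most $C\alpha_t$. Boundedness of $N$ gives the first claim. The second follows by unrolling (1) and using Lemma D.1. ∎

Call $(Q,V)$ a **rest point** if some deterministic policy $\pi$ satisfies

$$Q(s,\pi(s))=M(s)=V(s)=V^\pi(s)\quad\text{for all }s.$$

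**Lemma D.3 (Approach to rest points).** For every $\rho>0$ there are $U<\infty$ and $\rho'>0$ with the following property. If $|I|\ge U$, $D(I)\le\rho'$ and $\nu\le\rho'$, then at some time in $I$ the tables are within $\rho$ of a rest point.

*Proof.* Otherwise take counterexamples with $|I|\to\infty$, $D(I)\to0$ and $\nu\to0$. Their limiting ODE trajectory stays at distance at least $\rho$ from all rest points. Along it, only greedy actions are played, every state has infinite clock, and $G\to0$.

Let $\omega$ be the largest value of $\limsup Q(s,a)-\liminf Q(s,a)$. The corresponding oscillations of $M$, and hence of $V$, are at most $\omega$. Entries with finite clock converge. Entries with infinite clock have oscillation at most $\gamma\omega$. Thus $\omega=0$.

At each state, choose an action $\pi(s)$ with infinite clock. In the limit it is greedy and satisfies $Q=BV$. The limit is therefore a rest point, a contradiction. ∎

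## E The Four-State Counterexample

### E.1 The MDP

The states are $X_1,X_2,Z_1,Z_2$, the start distribution is uniform, and $\gamma=19/20$. Set $K=4000$; we have not optimized this number. For $i\in\{1,2\}$, write $j=3-i$. All probability not listed below ends the episode.

| State | Action | Reward | Successors | Mean target |
|---|---|---|---|---|
| $X_i$ | stay | $0$ | $X_i$: $2/19$; $Z_i$: $16/19$ | $0.1V(X_i)+0.8V(Z_i)$ |
| $X_i$ | decoys $0,\dots,K$ | $-1/2$ | $X_i$: $18/19$ | $-0.5+0.9V(X_i)$ |
| $Z_i$ | go | $1$ | $X_j$: $18/19$ | $1+0.9V(X_j)$ |
| $Z_i$ | quit | $0$ | none | $0$ |

The optimal values are $V^\star(Z_i)=5$ and $V^\star(X_i)=40/9$. Each state comes next with probability at least $1/76$, so Lemma D.1 holds with $p=1/76$.

Ties are broken toward *stay* and *quit*. The entry for *quit* remains exactly zero. Call $Z_i$ **closed** if $Q(Z_i,\text{go})\le0$. A closed state stays closed under greedy play.

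### E.2 A small perturbation causes a large fall

**Lemma E.1.** For every $\epsilon\in(0,1/5]$ there is $\eta(\epsilon)\in(0,1/(10K))$ such that the following holds for $\eta\le\eta(\epsilon)$. Suppose all entries at $X_i$ start within $3\eta$ of zero, $\nu\le\eta$, and $|V(Z_i)|\le\eta$ throughout. At $X_i$, play decoy 0 with probability $\epsilon$ and otherwise play greedily.

Then, within clock $30/\epsilon+78$ of $X_i$, the inequality $V(X_i)\le-2$ has held for 76 consecutive units of that clock. When this first happens, every decoy entry is at most $-1/K$.

*Proof.* By Lemma A.3, it suffices to prove the claims with slack for ODE limits started at zero with $V(Z_i)=0$. Put $v=-V(X_i)$ and $w=-Q(X_i,\text{stay})$. Let $f\ge\epsilon$ be the fraction of the clock spent on decoys. Then

$$\dot v=-v+(1-f)\frac v{10}+f\Big(\frac12+0.9v\Big),\qquad \dot w=(1-f)\Big(\frac v{10}-w\Big).$$

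Thus $0\le v\le5$ and $w\ge0$. For small $u>0$, we have $v\ge\epsilon u/4$ and $w=O(u^2)$. In particular, $w<v/20$.

While $w<v/20$, every maximal entry exceeds its target, so $M$ is nonincreasing. By (2), *stay* and decoys $1,\dots,K$ all equal $M=-w$. Each of these decoys exceeds its target by $z=1/2+0.9v-w\in[1/2,5]$. Hence

$$(1-f)\frac v{20}\le\dot w\le\frac{5f}K.\tag{5}$$

It follows that $v\le f(v+100/K)$. Whenever $v\le3$, therefore,

$$\dot v\ge f\Big(\frac12-\frac v{10}-\frac{100}K\Big)\ge\frac f{10}.$$

Together with (5), this gives $\dot w\le50\dot v/K$. So $v$ reaches 3 by time $30/\epsilon$, with $w\le v/80$ along the way. For the next 77 units, $v\ge3$ and

$$w\le\frac{150+5\cdot77}{K}<\frac3{20}.$$

The condition $w<v/20$ thus holds throughout.

It remains to bound $w$ from below. Decoy 0 receives fraction $\epsilon$ when it is below the maximum. When it is maximal, it receives the same fraction as each other decoy, almost everywhere. If $v\ge2$, then $f\ge0.9$, so each other decoy receives at least $0.7/(K+1)$. After 76 such units, $w\ge76\cdot0.35/(K+1)>2/K$. All entries are at most $M=-w$. ∎

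### E.3 One round

Call the tables **$(i,\eta)$-ready** if:

- both $Z$-states are closed;
- all state values and both *stay* entries are within $\eta/10$ of zero;
- the decoy entries at $X_i$ lie in $[-3\eta,-\eta]$, and those at $X_j$ are at most $-\eta$.

**Lemma E.2.** Let $\epsilon\le1/5$, $\eta\le\eta(\epsilon)$, $0<\eta'\le\eta/2$ and $\delta>0$. From $(i,\eta)$-ready tables at any sufficiently late time, a policy with non-greedy probability at most $\epsilon$ achieves the following with probability at least $1-\delta$.

1. Within bounded clock, the tables become $(j,\eta')$-ready. They remain so under subsequent greedy play.
2. Throughout, $Z_i$ is closed and all state values are at most 2.
3. Every action at $X_i$, *quit* at $Z_i$, and *go* at $Z_j$ gain clock at least an absolute constant $c_0>0$.

*Proof.* Fix $\rho$ much smaller than $\eta'$ and $\epsilon$. Start late enough that, with probability $1-\delta$, $\nu$ is as small as the steps below require. Write $\approx$ for equality up to $C\rho$. Play is greedy unless stated otherwise, so $Z_i$ remains closed. Estimates of entries follow from Lemmas A.1 and D.1.

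**Phase 1: open $Z_j$.** Play *go* there with probability $\rho$ until its entry is positive. Then play greedily for a sufficiently long clock. The state values and *stay* entries remain above $-\eta/10-C\rho$, so no decoy is played. Every sampled target of *go* is positive, so it remains greedy. At the end,

$$V(Z_i)\approx V(X_i)\approx Q(X_i,\text{stay})\approx0,$$

$$V(Z_j)\approx Q(Z_j,\text{go})\approx1,\qquad V(X_j)\approx Q(X_j,\text{stay})\approx8/9.$$

**Phase 2: raise the decoys at $X_j$.** Take them in turn, and play each with probability $\rho$ until its entry is at least $-2\eta'$. This changes the mean target of $V(X_j)$ by $O(\rho)$, so the estimates above persist. The decoy targets are $\approx0.3$. The phase thus ends within bounded clock, with each entry $\approx-2\eta'$.

**Phase 3: lower $V(X_i)$.** Apply Lemma E.1. During its final 76 units, $Z_j$ gains clock at least $1-C\rho$, and the mean target of *go* is at most $-0.8$. Its entry starts this stretch at most $1+C\rho$. If $Z_j$ stayed open, the entry would end at most

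$$-0.8+1.8e^{-1}+C\rho<0.$$

So $Z_j$ closes.

**Phase 4: return to rest.** Play greedily until the tables are within $\rho$ of a rest point. Under greedy play $D(I)\le C$. A sufficiently long interval therefore contains a subinterval to which Lemma D.3 applies, and the phase has bounded clock.

We now identify the final tables. During Phases 3 and 4, $N(Z_j)=\min\{Q(Z_j,\text{go}),0\}$ changes at most once, by $O(\nu)$. Identity (1) gives $V(Z_j)\approx M(Z_j)\ge0$. Hence $V(X_j)$ and its *stay* entry remain above $-C\rho$, and the decoys at $X_j$ are untouched.

Meanwhile, $-5-C\rho\le V(X_i)\le C\rho$. After Phase 3, its decoys therefore remain below $-1/K+C\rho<-\eta'$, and its *stay* entry remains above $-1/2-C\rho$.

A rest point that selects a decoy has $M=-5$ at that state. The nearby rest point must therefore select *stay* at both $X$-states. Since $M(Z_1)=M(Z_2)=0$, all state values and both *stay* entries are $\approx0$. Subsequent greedy play uses only *stay* and *quit* and preserves these estimates. This proves the first two claims.

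For the third, *stay* at $X_i$ and *quit* at $Z_i$ gain clock at least 1 in Phase 1. Every other listed entry moves by at least $0.7/K$, which requires clock bounded below. ∎

### E.4 Proof of Theorem 3.3

Set $\epsilon^{(n)}=1/(n+4)$ for $n\ge1$. Choose $\eta_n\le\eta(\epsilon^{(n)})$ with $0<\eta_{n+1}\le\eta_n/2$.

Greedy play leaves the zero tables unchanged, so we may wait until any desired time. Then apply Lemma E.1 at $X_2$ with $\epsilon=1/5$, and return to rest as in Phase 4. Both $Z$-states stay closed. With probability at least $1-\delta/2$, the tables become and remain $(1,\eta_1)$-ready, except that every entry at $X_1$ is exactly zero.

This exception does not affect Lemma E.2. Until Phase 3, only *stay* is played at $X_1$, and all its sampled targets are exactly zero.

Now apply Lemma E.2 repeatedly, alternating $i$. Round $n$ uses $\epsilon^{(n)},\eta_n,\eta_{n+1}$ and failure probability $\delta2^{-n-1}$. Between rounds, play greedily until the next may start. If any stated conclusion is observed to fail, switch permanently to $\epsilon_t$-greedy play with $\epsilon_t=(1+\sum_{k\le t}\alpha_k)^{-1}$.

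If no switch occurs, the non-greedy probability tends to zero, and every pair gains clock $c_0$ in each two rounds. If a switch occurs, $\sum\alpha_t\epsilon_t=\infty$ and Lemma D.1 gives every pair infinite clock. So Assumption 1 holds almost surely.

With probability at least $1-\delta$, no switch occurs. Then $V_t\le2<V^\star-2$ always, and one $Z$-state is always closed. Its greedy action *quit* has optimal action value $0=V^\star-5$. ∎

## F Convergence under Uniform Exploration

Fix a sample path on which $\nu_k\to0$. Define the **exploration time** $\sigma(I)=\sum_{t\in I}\alpha_t\epsilon_t$. By Lemma D.1, uniformly over late intervals,

$$E(I)\le\sigma(I)+o(1),\qquad \tau_{sa}(I)\ge\frac pm\sigma(I)-o(1).\tag{6}$$

In particular, Assumption 1 holds.

Choose $\Delta>0$ no larger than any nonzero number of the form $|V^\pi(s)-V^{\pi'}(s)|$ or $|(BV^\pi)(s,a)-V^\pi(s)|$, over deterministic policies. For a policy value $W$, call $(s,a)$ **improving** if $(BW)(s,a)>W(s)$, and **inferior** if $(BW)(s,a)<W(s)$.

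### F.1 Behavior on the exploration timescale

**Lemma F.1 (Plateaus).** Let $I_n=[k_n,l_n)$ with $k_n\to\infty$ and $\sigma(I_n)\to S\in(0,\infty)$. Along a subsequence, the following hold.

1. For each rational $u\in(0,S)$, there are times $t_n(u)$ with $\sigma([k_n,t_n(u)))\to u$ at which the tables converge to a rest point $(Q^u,V^u)$.
2. Removing finitely many points divides $(0,S)$ into intervals, called *plateaus*, on each of which $V^u$ equals a constant $W$, its *level*.
3. Let $u<u'$ be rationals in one plateau. For large $n$, every inferior pair has mean target at most $W(s)-\Delta/2$ between $t_n(u)$ and $t_n(u')$. Moreover, $Q^{u'}(s,a)<W(s)$.

*Proof.* Lemma D.2 and (6) bound $D(I_n)$. Since $\epsilon_t\to0$, we can choose windows shrinking to $u$ in exploration time whose clock tends to infinity. Divide each into a growing number of pieces, each with clock tending to infinity. One piece has $D\to0$. Lemma D.3 and a diagonal subsequence give the first claim.

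Set $\eta=(1-\gamma)\Delta/4$. Divide $I_n$ into a bounded number of pieces on which the term $CD$ in Lemma D.2 is at most $\eta/2$. Pass to a subsequence on which their endpoints converge in exploration time. For $u<u'$ inside one limiting piece, eventually

$$\|G_t\|_\infty\le\eta\qquad\text{on }J_n=[t_n(u),t_n(u')].$$

**Lower bound.** Let $W=V^u$, with associated policy $\pi$. Let $d$ be the maximum of $(W(s)-Q_t(s,\pi(s)))_+$ over $s$ and $t\in J_n$. Then $V_t\ge W-d-\eta$. Lemma A.1 gives $d\le\gamma(d+\eta)+o(1)$, so

$$V_t\ge W-\Delta/4-o(1)\qquad\text{on }J_n.\tag{7}$$

The definition of $\Delta$ now implies $V^{u'}\ge V^u$. There are finitely many policy values, so the second claim follows.

**Upper bound.** Suppose also that $V^{u'}=W$. By (7), an improving pair has mean target at least $W(s)+\Delta/2$. For every $t\in J_n$, its final entry is therefore at least

$$\min\{Q_t(s,a),\,W(s)+\Delta/2\}-o(1).$$

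That final entry is at most $W(s)+o(1)$. Hence $Q_t(s,a)\le W(s)+o(1)$ throughout $J_n$.

Let $d'$ be the maximum of $(M_t(s)-W(s))_+$ over $s$ and $t\in J_n$. Every non-improving pair starts at most $W(s)+o(1)$ and has mean target at most $W(s)+\gamma(d'+\eta)$. Thus $d'\le\gamma(d'+\eta)+o(1)$, and $V_t\le W+\Delta/4+o(1)$.

This proves the bound on inferior targets. By (6), each inferior pair has clock bounded away from zero on $J_n$. Lemma A.1 gives $Q^{u'}(s,a)<W(s)$. ∎

### F.2 Proof of Theorem 3.4

Consider all plateau levels arising from all interval sequences on the fixed path. This set is finite. It is nonempty because $\sum\alpha_t\epsilon_t=\infty$. Choose a level $W$ maximizing $\sum_sW(s)$.

By Lemma F.1, there are times $k_n\to\infty$ at which the tables converge to a rest point $(Q^\circ,W)$, with policy $\pi$, such that

$$Q^\circ(s,a)\le W(s)-2\mu\quad\text{for every inferior pair},$$

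where $0<\mu\le\Delta/4$. Let $l_n\le\infty$ be the first time after $k_n$ at which an inferior entry is at least $W(s)-\mu$, or an entry $Q(s,\pi(s))$ is at most $W(s)-\mu$.

**Step 1: values stay above $W$.** Before $l_n$, no inferior action is greedy. Let $d$ be the supremum of $(W(s)-V_t(s))_+$ from $k_n$ through $l_n$. The mean target of $V_t(s)$ is at least $W(s)-\gamma d-C\epsilon_t$. Lemma A.1 gives $d\le\gamma d+o(1)$. Consequently, through $l_n$,

$$V_t\ge W-o(1),\qquad Q_t(s,\pi(s))\ge W(s)-o(1).\tag{8}$$

For large $n$, only an inferior entry can therefore cause the exit. Also, every plateau within these intervals has level at least $W$. By maximality, its level equals $W$.

**Step 2: $\sigma([k_n,l_n))\to\infty$.** Suppose instead that it tends to $S<\infty$ along a subsequence. Before $l_n$, inferior actions are played only through exploration. By (6), their entries move by at most $C\sigma(J)+o(1)$ on any subinterval $J$. This rules out $S=0$.

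If $S>0$, apply Lemma F.1. For any $\rho>0$, inferior mean targets are at most $W(s)-\Delta/2\le W(s)-2\mu$ outside a bounded number of subintervals of total exploration time at most $\rho$. Lemma A.1 gives

$$Q_{l_n}(s,a)\le W(s)-2\mu+C\rho+o(1)$$

for every inferior pair. For small $\rho$, this contradicts the exit condition.

**Step 3: $W$ is optimal.** By Step 2, we may apply Lemma F.1 to initial segments of any fixed exploration time. We obtain plateau points $u$, as large as desired, with $Q^u(s,a)\le W(s)$ for all pairs. An improving pair would instead satisfy, by (6), (8) and Lemma A.1,

$$Q^u(s,a)\ge W(s)+\Delta-Ce^{-pu/m}.$$

So no improving pair exists. Since $W$ is a policy value, $W=V^\star$.

**Step 4: convergence.** The inferior pairs are now exactly the suboptimal ones. By Lemma A.2, their entries are eventually below $V^\star(s)-\mu$ forever. Hence $l_n=\infty$ for all large $n$, and (8) gives $\liminf V_t\ge V^\star$. Lemma A.2 yields $V_t\to V^\star$ and $Q_t\to Q^\star$. ∎
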